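\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\Crpw}{\mathcal{C}_{\rm rpw}}

\title{A Direct Stability Proof for Quantized Predictor Feedback\\
of Globally Lipschitz Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Koudohode and Bekiaris-Liberis on
global asymptotic stabilization by switched predictor feedback under input
delay and state quantization. The setting is theirs: a globally Lipschitz
plant, a globally Lipschitz and globally exponentially stabilizing nominal
feedback, and a locally Lipschitz quantizer with a dead zone and a small
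enough ratio of error to range. One induction along the trajectory shows that
the state, once captured by the quantizer, never leaves its range. No inverse
backstepping transformation, fading-memory lemma, or small-gain argument is
needed, and the design constants are unchanged. The original statement needs
two corrections. A positivity condition, without which its constants are
undefined, has to be made explicit, and its decay estimate is false for small
initial states. We prove that estimate as printed above an explicit threshold,
and give valid bounds, which imply Lyapunov stability, below it. The same
argument covers input quantization.
\end{abstract}

\section{Introduction}
Predictor feedback compensates a long input delay by applying a delay-free
control law to the future state of the plant \citep{krstic}. If the prediction
is computed from quantized measurements, it carries an error, and this error
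is bounded in advance only while the state is within the range of the
quantizer. Convergence to the origin calls for shrinking the error, which also
shrinks the range. The task of a stability proof is thus to show that the
state shrinks at least as fast.

For delay-free systems, the strategy of first zooming out and then zooming in
is due to \citet{brockett} and \citet{liberzon03}. The latter bases the
nonlinear case on input-to-state stability (ISS), and \citet{liberzon06}
allows small delays. Arbitrary input delays, with both the plant and the
actuator state quantized, are treated by \citet{kb24} for linear systems and
by \citet{kb25} for globally Lipschitz systems. Theorem~1 of the last paper is
our subject. The only proof of it that we know is the one given there, which
relies on \citet{kb24} for several steps. It passes to a target system by a
backstepping transformation and its inverse, applies a fading-memory lemma to
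two ISS estimates, and closes a small-gain loop on an annulus of the state
space, with a further argument for solutions that leave and re-enter the
annulus. Well-posedness is taken from \citet[Theorem~8.1]{kk}.

In this paper we show that there is no loop to close. Within range, the
control error is at most a constant times the zoom variable, and after capture
the zoom variable is a prescribed function of time. The plant is therefore the
delay-free closed loop driven by a disturbance with a known decaying bound.
Restarting its ISS estimate one delay after each zoom step keeps the state in
range (Lemma~\ref{lem:in}), and decay follows at once. Beyond this we use only
Gronwall's inequality and the contraction principle. The argument also admits
every value of the design parameter $\delta$ in its nominal interval, whereas
the earlier proof takes $\delta$ below two rates supplied by the fading-memory
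lemma. Two defects of the printed statement, a missing positivity condition
and an estimate that fails for small initial states, are explained and
corrected in Remark~\ref{rem:compare}.

The controller and all its constants are those of \citet{kb25}. The capture
argument of Lemma~\ref{lem:out} is the standard one, as in \citet{liberzon03}
and \citet{kb24}. Prediction errors are treated as ISS inputs by
\citet{karafyllis}, and a trajectory-based cascade analysis of zooming
quantizers for linear delay-free systems appears in \citet{ln}. The signal $W$
below is the backstepping variable of \citet{krstic} read along
characteristics, $w(x,t)=W(t+x)$. Our contribution is the induction that
carries these ideas through the delay with the given constants.

Section~\ref{sec:design} recalls the design. Section~\ref{sec:state} contains
the theorem and its proof, Section~\ref{sec:input} treats input quantization,
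and Section~\ref{sec:concl} concludes.

\emph{Notation:} For $X\in\R^n$ and $u\in L^\infty([0,D];\R)$ we put
$\|(X,u)\|=|X|+\|u\|_\infty$, and $\|u\|_1$ is the $L^1$ norm. The essential
supremum of $|W|$ on an interval $I$ is $\|W\|_I$. The class $\Crpw(I,\R)$
consists of the right-continuous functions with finite left limits and
finitely many jumps on bounded intervals, and $AC(\R_+,\R^n)$ of the functions
that are absolutely continuous on bounded intervals.

\section{Problem Formulation and Control Design}\label{sec:design}
\subsection{Nonlinear Systems With Input Delay}
The plant is
\begin{equation}\label{plant}
\dot X(t)=f(X(t),U(t-D)),\qquad t\ge0,
\end{equation}
with $X\in\R^n$, scalar input $U$, and delay $D>0$. The initial data are
$X(0)=X_0$ and $U(s)=u_0(s+D)$ for $-D\le s<0$. The actuator state
$u(x,t)=U(t+x-D)$, $x\in[0,D]$, is the solution of $u_t=u_x$, $u(D,t)=U(t)$.
We abbreviate
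\[
z(t)=(X(t),u(\cdot,t)),\qquad r(t)=\|z(t)\|,\qquad r_0=|X_0|+\|u_0\|_\infty .
\]
Solutions are understood with $U$ measurable and locally bounded,
$X\in AC(\R_+,\R^n)$, and \eqref{plant} valid almost everywhere.

\begin{assumption}\label{a1}
The map $f$ is $C^1$, $f(0,0)=0$, and, for some $L>0$ and all arguments,
$|f(X,u)-f(Y,v)|\le L|X-Y|+L|u-v|$.
\end{assumption}

\begin{assumption}\label{a2}
The map $\kappa:\R^n\to\R$ is $C^1$, has a global Lipschitz constant
$\kappa_0>0$, vanishes at $0$, and makes $\dot X=f(X,\kappa(X))$ globally
exponentially stable.
\end{assumption}

\begin{remark}
The design starts from any constants $\sigma,M_\sigma,b_3>0$ such that the
solutions of $\dot X=f(X,\kappa(X)+W)$ satisfy
\begin{equation}\label{iss}
|X(s)|\le M_\sigma e^{-\sigma(s-s_0)}|X(s_0)|+b_3\|W\|_{[s_0,s]},
\qquad s\ge s_0 .
\end{equation}
(In \citet{kb25} the supremum runs over $[s_0,s+D]$, which is equivalent by
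causality.) Such constants exist by a standard argument; compare
\citet[Lemma~4.6]{khalil}. Let the solutions with $W=0$ obey
$|X(t)|\le Ce^{-\omega t}|X(0)|$, and choose $h>0$ with
$Ce^{-\omega h}\le\frac12$. By Gronwall's inequality, over a time at most $h$
the input changes a solution by at most $B=Lhe^{L(1+\kappa_0)h}$ times the
essential supremum of $|W|$. Iterating over steps of length $h$ gives
\eqref{iss} with $\sigma=(\ln2)/h$, $M_\sigma=2C$, and $b_3=(2C+1)B$.
\end{remark}

For a state $(X,u)$ and $x\in[0,D]$, define
\[
K_x(X,u)=\kappa(p(x)),\qquad\text{where}\quad
p(x)=X+\int_0^xf(p(y),u(y))\,dy .
\]
Thus $K_D$ is the nominal predictor feedback. We have $K_x(0,0)=0$, and
uniqueness for \eqref{plant} gives, along any solution,
\begin{equation}\label{pred}
K_x(z(t))=\kappa(X(t+x)).
\end{equation}
With $M_5=\kappa_0\max\{1,LD\}e^{LD}$, Gronwall's inequality yields
\begin{equation}\label{lip}
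|K_x(X,u)-K_x(Y,v)|\le\kappa_0e^{LD}\big(|X-Y|+L\|u-v\|_1\big)
\le M_5\|(X-Y,u-v)\| .
\end{equation}

\subsection{Properties of the Quantizer}
The controller receives $q_\mu(X,u)=(\mu q_1(X/\mu),\mu q_2(u/\mu))$, where
$\mu>0$ is the zoom variable and $q_1:\R^n\to\R^n$, $q_2:\R\to\R$ are locally
Lipschitz. There are constants $0<\Delta<M$ and $0<\hat M<M$ such that the
following hold for every state $z$ (for $\mu=1$, and hence for all $\mu$).
\begin{itemize}
\item[P1:] $\|z\|\le M\mu$ implies $\|q_\mu(z)-z\|\le\Delta\mu$.
\item[P2:] $\|z\|>M\mu$ implies $\|q_\mu(z)\|>(M-\Delta)\mu$.
\item[P3:] $\|z\|\le\hat M\mu$ implies $q_\mu(z)=0$.
\end{itemize}

\subsection{Quantized Predictor-Feedback Law}
Choose $\lambda$ with $1+\lambda>(1+b_3)e^D$, then $\varepsilon,\nu>0$ so
small that
\[
\phi=\frac{1+\varepsilon}{1+\lambda}e^{D(\nu+1)}<1,\qquad
\varphi_1=\frac{(1+\varepsilon)\phi b_3}{1-\phi}<1,
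\]
and then any $\delta\in(0,\min\{\sigma,\nu\})$. In the notation of
\citet{kb25}, the design constants are
\begin{gather*}
M_0=\frac{\max\{e^{D(\nu+1)},\phi M_\sigma\}}{(1-\phi)(1-\varphi_1)}
+\frac1{1-\varphi_1}\max\Big\{M_\sigma,
\frac{(1+\varepsilon)e^{D(\nu+1)}b_3}{1-\phi}\Big\},\\
M_3=1+M_5,\qquad
M_4=\frac1{1+\kappa_0\max\{1,\kappa_0LD\}e^{LD(1+\kappa_0)}},\qquad
\Mb=\frac{M_4}{M_3(1+M_0)},\\
\Omega=\frac{M_5\Delta(1+\lambda)(1+M_0)^2}{M_4M},\qquad
T=\frac1\delta\ln\frac{1+M_0}{\Omega}.
\end{gather*}
We need only the following immediate consequences of these formulas:
\begin{align}
e^{\delta D}+\max\{M_\sigma,b_3e^{\delta D}\}&\le M_0,\label{c1}\\
(1+M_0)e^{-\delta T}&=\Omega,\label{c2}\\
(1+b_3)M_5\Delta<(1+\lambda)(1+M_0)M_5\Delta&=\Omega M_3\Mb M,\label{c3}\\
(1+\kappa_0)(1+M_0)M_3\Mb=(1+\kappa_0)M_4&\le1.\label{c4}
\end{align}
In particular $\Mb<1$. If $\Omega<1$, then \eqref{c1} and \eqref{c2} give
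$T>D$.

The control law is
\begin{equation}\label{law}
U(t)=\begin{cases}0,&0\le t<t_0,\\
K_D\big(q_{\mu(t)}(z(t))\big),&t\ge t_0,\end{cases}
\end{equation}
where the capture time $t_0$, written $t_1^*$ in \citet{kb25}, is the first
$t\ge0$ with
\begin{equation}\label{trigger}
\|q_{\mu(t)}(z(t))\|\le(\Mb M-\Delta)\mu(t).
\end{equation}
Fix $\mu_0,\tau>0$. Up to and including the capture time, $\mu$ follows a
given right-continuous step function such that
\begin{equation}\label{out}
\mu(t)\ge2\mu_0e^{2Lt}\quad(0\le t\le t_0),\qquad
\mu(t_0)\le2\mu_0e^{2L(t_0+\tau)}.
\end{equation}
Afterwards,
\begin{equation}\label{in}
\mu(t)=\Omega^k\mu(t_0)\quad\text{for }t_k\le t<t_{k+1},\qquad
t_k=t_0+kT,\quad k=0,1,\dots
\end{equation}
Condition \eqref{out} holds for the staircase of \citet{kb25}, which equals
$2\mu_0e^{2L(j+1)\tau}$ on $[(j-1)\tau,j\tau)$ for
$j\le\lfloor t_0/\tau\rfloor$ and keeps the value with
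$j=\lfloor t_0/\tau\rfloor$ until $t_0$. It also holds for the staircase equal
to $2\mu_0e^{2Lj\tau}$ on $[(j-1)\tau,j\tau)$ for all $j\ge1$, which is
indexed as in \citet{kb24} and does not refer to $t_0$.

\section{Stability Under State Quantization}\label{sec:state}
\begin{theorem}\label{thm:state}
Let Assumptions~\ref{a1} and \ref{a2} hold, and suppose that $\Omega<1$ and
$\Mb M>2\Delta$, that is,
\begin{equation}\label{ratio}
\frac\Delta M<\frac{M_4}{(1+M_0)\max\{M_5(1+\lambda)(1+M_0),\,2M_3\}}.
\end{equation}
Put $a=-(\ln\Omega)/T$, $c=\mu_0(\Mb M-2\Delta)$, and
\begin{equation}\label{gamma}
\gamma=\frac2{M_4}\max\Big\{\frac{M_4M\mu_0}\Omega e^{2L\tau},M_3\Big\}
\max\Big\{\frac1c,1\Big\}\,c^{-(1+a/L)}.
\end{equation}
For every $X_0\in\R^n$ and $u_0\in\Crpw([0,D],\R)$, the closed loop
\eqref{plant}, \eqref{law}--\eqref{in} has a unique solution. It has
$X\in AC(\R_+,\R^n)$, $u(\cdot,t)\in\Crpw([0,D],\R)$ for each $t$, and
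$u(x,\cdot)\in\Crpw(\R_+,\R)$ for each $x$. For all $t\ge0$,
\begin{align}
|X(t)|+\|u(\cdot,t)\|_\infty&\le
\gamma\max\{r_0,c\}^{2+a/L}e^{-at},\label{decay}\\
|X(t)|+\|u(\cdot,t)\|_\infty&\le\frac M{\Omega\hat M}\,r_0e^{Lt}.
\label{growth}
\end{align}
In particular, $(X,u)=(0,0)$ is globally asymptotically stable.
\end{theorem}

\begin{remark}\label{rem:compare}
This is Theorem~1 of \citet{kb25}, with the same rate, exponent, and constant
$\gamma$, subject to two corrections.

(i) There, \eqref{ratio} is printed with $2M_5$ in place of $2M_3$, so that it
says only $\Omega<1$. But $\gamma$ contains a real power of $1/c$ and is
defined only when $\Mb M>2\Delta$. Hence \eqref{ratio} covers every case in
which the printed estimate has a meaning. It is also the form of the condition
in \citet{kb24}.

(ii) There, \eqref{decay} is printed with $r_0$ in place of $\max\{r_0,c\}$.
The two agree for $r_0\ge c$, which is the range in which the bound
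$t_0\le L^{-1}\ln(r_0/c)$ used in that paper is nonnegative. For small
$r_0>0$ the printed estimate is false, since at $t=0$ it reads
$r_0\le\gamma r_0^{2+a/L}$. In general no bound $r(t)\le\alpha(r_0)e^{-at}$
with $\alpha(0+)=0$ is possible. For small $r_0$ we have $t_0=0$, so such a
bound would give $r(t)\le\hat M\mu(t)$ for all $t$, and then $U\equiv0$ by P3.
This contradicts decay when $f(X,u)=X+u$, $\kappa(X)=-2X$, $u_0=0$, and
$X_0\ne0$. We obtain Lyapunov stability from the additional bound
\eqref{growth}.
\end{remark}

We use one lemma for each phase of the controller.

\begin{lemma}\label{lem:out}
Let $\Mb M>2\Delta$ and $R=\max\{1,r_0/c\}$. The open-loop solution, with
$U(t)=0$ for $t\ge0$, satisfies $r(t)\le r_0e^{Lt}$. The capture time exists,
and
\[
e^{Lt_0}\le R,\qquad r(t_0)\le\Mb M\mu(t_0).
\]
\end{lemma}

\begin{proof}
In open loop $\|u(\cdot,t)\|_\infty\le\|u_0\|_\infty$, and Gronwall's
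inequality for $|X(t)|+\|u_0\|_\infty$ gives $r(t)\le r_0e^{Lt}$. If
\eqref{trigger} has not occurred before $\bar t=L^{-1}\ln R$, then
\eqref{out} gives $r(\bar t)\le cR^2\le(\Mb M-2\Delta)\mu(\bar t)$, so
\eqref{trigger} holds at $\bar t$ by P1. There is a first such time because
both sides of \eqref{trigger} are right-continuous in open loop. (As
$q_2(0)=0$, the actuator term is $\|\mu q_2(u_0/\mu)\|_{[t,D]}$ for $t<D$ and
zero afterwards.) At $t_0$, P2 and $\Mb<1$ exclude $r(t_0)>M\mu(t_0)$, and
then P1 gives the last inequality.
\end{proof}

\begin{lemma}\label{lem:in}
Let $\Omega<1$, let $\mu$ satisfy \eqref{in}, and let $X$ solve \eqref{plant}
for some $U\in\Crpw([-D,\infty),\R)$. Suppose that $r(t_0)\le\Mb M\mu(t_0)$
and that, for every $t\ge t_0$,
\begin{equation}\label{H}
r(t)\le M\mu(t)\quad\Longrightarrow\quad
|U(t)-K_D(z(t))|\le M_5\Delta\mu(t).
\end{equation}
Then $r(t)\le M\mu(t)$ for all $t\ge t_0$.
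\end{lemma}

\begin{proof}
Set $W(s)=U(s-D)-\kappa(X(s))$, so that $\dot X=f(X,\kappa(X)+W)$ and
\eqref{iss} applies. Set also $E(t)=M_3\Mb M\mu(t)$ and $E_k=E(t_k)$, so that
$E_{k+1}=\Omega E_k$. By \eqref{pred}, $W(t+x)=u(x,t)-K_x(z(t))$. Hence the
error in \eqref{H} is $|W(t+D)|$, and \eqref{lip} gives
\begin{equation}\label{start}
|X(t_0)|+\|W\|_{[t_0,t_0+D]}\le(1+M_5)r(t_0)\le E_0 .
\end{equation}
Let $\theta$ be the first $t\ge t_0$ with $(1+b_3)|W(t+D)|\ge\Omega E(t)$, and
$\theta=\infty$ if there is none. This is well defined since both sides are
right-continuous. As $E$ is nonincreasing, for every $k\ge0$,
\begin{equation}\label{W}
(1+b_3)|W(s)|\le E_{k+1},\qquad t_k+D\le s<\theta+D .
\end{equation}
We claim that, for every $k\ge0$,
\begin{equation}\label{X}
e^{\delta\min\{s-t_k,D\}}|X(s)|\le M_0E_k,\qquad t_k\le s<\theta+D .
\end{equation}
For $k=0$, apply \eqref{iss} from $t_0$. By $\delta<\sigma$ and \eqref{W},
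the left side of \eqref{X} is at most
\[
M_\sigma|X(t_0)|+b_3e^{\delta D}\|W\|_{[t_0,t_0+D]}+e^{\delta D}E_0,
\]
which is at most $M_0E_0$ by \eqref{start} and \eqref{c1}. Now assume
\eqref{X} for $k$, and let $t_{k+1}\le s<\theta+D$. Since $T>D$, we have
$t_k+D<s$, so \eqref{X} gives $|X(t_k+D)|\le e^{-\delta D}M_0E_k$. Apply
\eqref{iss} from $t_k+D$ and use \eqref{W} and \eqref{c2}:
\[
|X(s)|\le M_\sigma e^{-\delta(s-t_k)}M_0E_k+E_{k+1}
\le\big(M_\sigma e^{-\delta(s-t_{k+1})}+1\big)E_{k+1}.
\]
Since $M_\sigma+e^{\delta D}\le M_0$ by \eqref{c1}, this proves \eqref{X} for
$k+1$.

On $[t_k,\theta+D)$ we thus have $|X|\le M_0E_k$. We also have $|W|\le E_k$
almost everywhere there, by \eqref{start} and \eqref{W} if $k=0$, and by
\eqref{W} for $k-1$ and $T>D$ otherwise. Let $t\in[t_k,t_{k+1})$ with
$t\le\theta$. From $u(x,t)=\kappa(X(t+x))+W(t+x)$, $0\le x<D$, and \eqref{c4},
\[
r(t)\le(M_0+\kappa_0M_0+1)E_k\le(1+\kappa_0)(1+M_0)E_k\le M\mu(t).
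\]
If $\theta$ were finite, this inequality at $t=\theta$, together with
\eqref{H} and \eqref{c3}, would give
$(1+b_3)|W(\theta+D)|<\Omega E(\theta)$, against the definition of $\theta$.
So $\theta=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
\emph{Existence and uniqueness.} Until the time $t_0$ of Lemma~\ref{lem:out},
the solution is the open-loop one. To continue it, first clip the argument of
$q_2$ to $[-M,M]$. This gives $q_2$ a global Lipschitz constant $\ell$, and
does not change $q_\mu(z)$ when $\|z\|\le M\mu$.

Split each $[t_k,t_{k+1})$ into finitely many intervals $[s,s')$ of length at
most $D$, and treat them in order. The input before $s$ determines $X$ on
$[s,s']$. For $V\in C([s,s'])$, continue that input by $V$ and put
$(\mathcal FV)(t)=K_D(q_{\mu(s)}(z(t)))$. By \eqref{lip} and continuity of
translations in $L^1$, the function $\mathcal FV$ is continuous, and
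\begin{equation}\label{volterra}
|(\mathcal FV)(t)-(\mathcal F\tilde V)(t)|
\le\kappa_0Le^{LD}\ell\int_s^t|V(y)-\tilde V(y)|\,dy .
\end{equation}
So a power of $\mathcal F$ is a contraction, and the fixed point of
$\mathcal F$ defines $U$ on $[s,s')$. We obtain a global solution of the
clipped system with $U\in\Crpw([-D,\infty),\R)$, which gives the stated
regularity. By P1 and \eqref{lip} it satisfies \eqref{H}. Lemmas~\ref{lem:out}
and \ref{lem:in} therefore give
\begin{equation}\label{range}
r(t)\le M\mu(t),\qquad t\ge t_0 .
\end{equation}
Hence the clipping is never active, and we have a solution of the original
system. Any two solutions of that system that agree before $s$ satisfy
\eqref{volterra}, with $\ell$ a Lipschitz constant of $q_2$ on a large enough
bounded set. By Gronwall's inequality they agree on $[s,s')$ as far as both
are defined. This proves uniqueness, on bounded time intervals as well.

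\emph{Proof of \eqref{decay}.} Let $m(t)=\mu(t_0)e^{-a(t-t_0)}$, so that
$m\le\mu\le m/\Omega$ on $[t_0,\infty)$, and let
$G=2M\mu_0e^{2L\tau}/\Omega$. For $t\ge t_0$, by \eqref{range}, \eqref{out},
and Lemma~\ref{lem:out},
\begin{equation}\label{envelope}
r(t)\le\frac M\Omega m(t)\le Ge^{(2L+a)t_0}e^{-at}\le GR^{2+a/L}e^{-at}.
\end{equation}
The last bound also holds for $t\le t_0$, because then
$r(t)e^{at}\le r_0e^{(L+a)t_0}\le cR^{2+a/L}$, and $c\le G$. Since
$G\le\gamma c^{2+a/L}$ and $cR=\max\{r_0,c\}$, we obtain \eqref{decay}.

\emph{Proof of \eqref{growth}.} For $t\le t_0$ use Lemma~\ref{lem:out}, noting
that $M>\Omega\hat M$. Let $t>t_0$. If $r_0e^{Lt}>\hat Mm(t)$, then
\eqref{growth} follows from the first inequality in \eqref{envelope}.
Otherwise $r_0e^{Ls}\le\hat Mm(s)\le\hat M\mu(s)$ for all $s\in[t_0,t]$. By
Lemma~\ref{lem:out} and P3, the open-loop solution then satisfies \eqref{law}
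on $[0,t]$. By uniqueness it is the closed-loop solution there, and so
$r(t)\le r_0e^{Lt}$.

Finally, \eqref{decay} gives convergence to zero, uniformly for bounded $r_0$.
For $r_0\le c$, a weighted geometric mean of \eqref{decay} and \eqref{growth}
gives
\[
\sup_{t\ge0}r(t)\le\big(\gamma c^{2+a/L}\big)^{L/(a+L)}
\Big(\frac{Mr_0}{\Omega\hat M}\Big)^{a/(a+L)},
\]
which tends to zero with $r_0$. This is Lyapunov stability.
\end{proof}

\section{Extension to Input Quantization}\label{sec:input}
Suppose now that the state is measured exactly and the input is quantized by
$\bar q_\mu(v)=\mu\bar q(v/\mu)$, where $\bar q:\R\to\R$ is locally Lipschitz
and P1--P3 hold with $\bar q_\mu$ and $|v|$ in place of $q_\mu$ and $\|z\|$.
Let $t_0$ be the first time with $r(t)\le\Mb M\mu(t)/M_5$, let $\mu$ obey
\eqref{out} and \eqref{in}, and set
\begin{equation}\label{lawin}
U(t)=\begin{cases}0,&0\le t<t_0,\\
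\bar q_{\mu(t)}\big(K_D(z(t))\big),&t\ge t_0.\end{cases}
\end{equation}
The next result is Theorem~2 of \citet{kb25}, corrected as in
Remark~\ref{rem:compare}(ii).

\begin{theorem}
Let Assumptions~\ref{a1} and \ref{a2} hold and let $\Omega<1$. The conclusions
of Theorem~\ref{thm:state} hold for \eqref{plant}, \eqref{lawin}, with
$c=\mu_0\Mb M/M_5$ and with the factor $M$ in \eqref{gamma} replaced by
$M/M_5$.
\end{theorem}

\begin{proof}
Let $M',\hat M',\Delta'$ be $M,\hat M,\Delta$ divided by $M_5$. Passing to the
primed constants does not change $\Omega$, $T$, or $M/\hat M$. The conclusions
of Lemma~\ref{lem:out} hold with $M'$, because in open loop $r$ is
right-continuous and $r(\bar t)\le cR^2\le\Mb M'\mu(\bar t)$. By \eqref{lip},
$|K_D(z)|\le M_5\|z\|$. Hence $r\le M'\mu$ implies that clipping the argument
of $\bar q$ to $[-M,M]$ has no effect and that
$|U-K_D(z)|\le\Delta\mu=M_5\Delta'\mu$, which is \eqref{H} for the primed
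constants. Likewise $r\le\hat M'\mu$ implies $U=0$. Inequality
\eqref{volterra} holds with $\ell$ a Lipschitz constant of the clipped
$\bar q$. These are all the properties of the control law used in the proof of
Theorem~\ref{thm:state}, which therefore applies with the primed constants.
\end{proof}

\section{Conclusions}\label{sec:concl}
For globally Lipschitz plants with a globally Lipschitz, exponentially
stabilizing nominal feedback, stability of the switched predictor law reduces
to the invariance of the shrinking range $r\le M\mu$, and this follows from
the delay-free ISS estimate by one induction. Lemma~\ref{lem:in} involves the
controller only through the error bound \eqref{H}, which is why state and
input quantization have the same proof. As in the original work, the
quantizers are assumed locally Lipschitz; well-posedness for discontinuous
quantizers is not addressed here.

\end{document}
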